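\documentclass[aps,onecolumn,a4paper,11pt,tightenlines,nofootinbib,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{From Storage to Secrecy:\\ Wiretap Channels with Bounded Quantum Memory}
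\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-dimensional wiretap channels whose eavesdropper may process
all her outputs jointly, but can store quantum information only at rate $Q$.
The message is uniform, leakage is averaged over her outcomes, and the
legitimate parties share a key of sublinear length. For $Q=0$, the setting
of information locking, we prove a regularized capacity formula for every
quantum wiretap channel. It maximizes Bob's Holevo information minus Eve's
accessible information over ensembles that give Eve no linear advantage in
Holevo information. For degraded classical--quantum channels a single use
suffices. If the channel is also a group orbit with pure states to Eve, we
obtain a single-use formula for every $Q$. In the opposite direction, the
capacity vanishes when Bob's states are pure and Eve can reproduce them
while learning a random fraction, however small, of the input symbols. These
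results determine the capacity of phase-shift keying at all amplitudes and
storage rates. The binary case has a closed form. It jumps to zero as Eve's
amplitude passes Bob's, whenever $Q$ is below their common Holevo
information. Finally, we determine the $Q=0$ capacity of the hybrid channel
of Tikku, Berta and Renes for error rates up to $11\%$.
\end{abstract}

\maketitle

\section{Introduction}

In a classical--quantum (cq) wiretap channel, Alice chooses a symbol $x$, Bob
receives a state $W_x^B$ and Eve receives a state $W_x^E$. The private
capacity is a regularized difference of Holevo informations
\cite{Devetak,CWY}. Tikku, Berta and Renes showed that regularization is
needed already for a hybrid channel with a classical Bob and a pure-state Eve
\cite{TBR}. Hayashi and Salek developed covariant preprocessing for such
channels, and derived the hybrid model from binary phase-shift keying (BPSK)
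by fixing Bob's detector \cite{HS}. In that model Bob measures each signal on
arrival, while Eve stores all of hers indefinitely. We ask how the capacity
depends on Eve's storage. She may know the code and apply any joint operation
to her $N$ outputs. Afterwards she keeps unlimited classical data and a
quantum system of dimension at most $e^{NQ}$. We write $C_Q$ for the capacity
with a uniform message and a shared key of length $o(N)$.

At $Q=0$ this is the problem of information locking \cite{DHLST,FHS} over a
noisy channel. Guha et al.\ introduced the weak and strong locking capacities
and bounded the weak one by the regularization of $I(V;B)-\Iacc(V;E)$, where
$\Iacc$ is the accessible information \cite{Guha}. Winter replaced their
outcome-by-outcome secrecy condition by the averaged condition used here
\cite{Winter}. He separated the weak locking capacity from the private
capacity, also for certain symmetric channels. Assuming an additivity
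conjecture, he further obtained a formula for complements of cq channels, in
which Bob receives the symbols without noise. Lupo and Lloyd constructed
random locking codes for noisy channels, with key rates governed by second
moments \cite{LL1,LL2}. Achievable key rates against bounded quantum storage
follow from uncertainty relations \cite{DFRSS}. To our knowledge, no general
coding theorem was available, even at $Q=0$.

The difficulty is that a noisy channel requires an error-correcting code, and
Eve can adapt a collective measurement to that code. She can decode a random
code whose rate is below her Holevo information, although this may far exceed
her accessible information. We show that the comparison of the two Holevo
informations is the only obstruction. For every quantum wiretap channel,
\begin{equation}
C_0=\lim_{\kappa\downarrow0}\ \sup_{n\ge1}\ \frac1n\sup
\bigl\{I(V;B^n)-\Iacc(V;E^n):\ I(V;E^n)-I(V;B^n)\le n\kappa\bigr\},
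\label{eq:main}
\end{equation}
where $V$ labels a finite ensemble of inputs to $n$ uses. This gives both
locking capacities in Winter's formulation. For degraded cq channels it
reduces to $\max_P[I(X;B)-\Iacc(X;E)]$. For degraded group-orbit channels with
pure states to Eve, we find the whole curve $Q\mapsto C_Q$, from the locking
capacity to the private capacity.

When Eve is the stronger receiver, the usual simulation argument gives no
converse: she can reproduce Bob's state, but she lacks the key that selects
his measurement. We prove a converse for pure states to Bob, assuming that Eve
can also learn a positive fraction of the input symbols. It allows arbitrary
correlated preprocessing. The main step is an inequality for mixtures of pure
product states: if revealing a typical input symbol hardly increases the
Holevo information, then almost all of that information is accessible.

For BPSK these results give a complete answer. Let $c_B,c_E\in(0,1)$ be the
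overlaps of the two signals at Bob and at Eve. With $h$ the binary entropy,
put $f(y):=h\bigl((1-\sqrt{1-y})/2\bigr)$. For $0\le Q\le f(1-c_E^2)$,
\begin{equation}
C_Q=\begin{cases}
f(1-c_B^2)-\log2-Q+f\bigl(f^{-1}(Q)+c_E^2\bigr),& c_B\le c_E,\\
0,& c_B>c_E,
\end{cases}
\label{eq:bpsk}
\end{equation}
and further storage changes nothing. The capacity is therefore discontinuous
in the channel, and the constraint in \eqref{eq:main} cannot be dropped.

Section~\ref{sec:setting} defines the model, and Section~\ref{sec:protocol}
constructs the codes. The capacity formulas are proved in
Section~\ref{sec:formulas} and the converse for a stronger eavesdropper in
Section~\ref{sec:zero}. Section~\ref{sec:examples} treats phase-shift keying
and the hybrid channel.

\section{Wiretap channels with bounded quantum storage}\label{sec:setting}

\subsection{Notation}
Alphabets and dimensions are finite, and information is measured in nats.
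Powers of a positive operator are taken on its support, and
$\|\cdot\|_\beta$ is the Schatten or $\ell_\beta$ norm. For a cq state,
$\Iacc(V;E)$ is the largest $I(V;Z)$ over measurements of $E$ with outcome $Z$.

A wiretap channel is a pair $(\calN_B,\calN_E)$ of quantum channels with a
common input. A cq wiretap channel $(W^B,W^E)$ is the special case of a
classical input $x\in\mathcal X$. It is \emph{degraded} if one quantum channel
maps $W_x^B$ to $W_x^E$ for every $x$. As in \cite{HS}, it is a
\emph{group-orbit channel} if $\mathcal X$ is a finite group $G$ and
$W^R_g=U_{R,g}\rho_RU_{R,g}^\dagger$ for $R\in\{B,E\}$, with possibly
projective unitary representations $U_R$.

\subsection{Codes and attacks}
A code for $N$ uses has a uniform message $M$ with $\sM$ values and an
independent uniform key $K$ with $\sK$ values. Alice prepares an input state
depending on $(M,K)$; for a cq channel this is any distribution on
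$\mathcal X^N$. Bob estimates $M$ from $B^N$ and $K$. An \emph{attack with
storage rate $Q$} is an instrument on $E^N$ with a classical outcome $Z$ and a
quantum output $S$ satisfying $\dim S\le e^{NQ}$. It may depend on the code,
but not on the value of the key. The leakage is
\begin{equation}
\delta_N^E:=\sup_{\text{attacks}}\bigl\|\rho_{MZS}-\rho_M\otimes\rho_{ZS}\bigr\|_1 .
\label{eq:leakage}
\end{equation}

\begin{definition}\label{def:capacity}
The capacity $C_Q$ is the supremum of $\liminf_N N^{-1}\log\sM$ over sequences
of codes with $\log\sK=o(N)$, vanishing average error and $\delta_N^E\to0$.
\end{definition}

For $Q\ge\log\dim E$ this is the private capacity. For $Q=0$ it is the weak
locking capacity of \cite{Winter} if $\calN_E$ is complementary to $\calN_B$,
and the strong locking capacity if $\calN_E$ is the identity. As usual in
locking, the criterion presumes that Eve has no side information about $M$
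before her attack \cite{KRBM}.

Every sequence of codes in Definition~\ref{def:capacity} satisfies
\begin{equation}
H(M|B^N)=o(N),\qquad \sup_{\text{attacks}}I(M;ZS)=o(N).
\label{eq:fano}
\end{equation}
Indeed, Fano's inequality and the Holevo bound give $\log\sM=O(N)$ and
$H(M|B^NK)=o(N)$. Removing $K$ costs at most $\log\sK$. The second statement
follows from the continuity of conditional entropy \cite{AF}.

\subsection{The storage-limited information}
Let $\{P(v),\omega_v\}$ be an ensemble on $E$ with average $\rho$. We restrict
$E$ to the support of $\rho$ and define
\begin{equation}
\Lambda_Q(V;E):=\sup\bigl\{I(V;Z)+H(S|Z):\ H(S|Z)\le Q\bigr\}.
\label{eq:Lambda}
\end{equation}
The supremum is over single-use instruments with one Kraus operator $T_z$ for
each outcome. Rank-one measurements suffice for accessible information, so
$\Lambda_0=\Iacc$. If the $\omega_v$ are pure, the objective in
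\eqref{eq:Lambda} equals $I(V;ZS)$. Choosing at random between storing $E$ and
measuring it shows that
\begin{equation}
\Lambda_Q\ge\min\{Q,H(\rho)\}.
\label{eq:Lambda_lower}
\end{equation}

Introduce the measurement $F_v:=P(v)\rho^{-1/2}\omega_v\rho^{-1/2}$ and write
$p_\sigma(v):=\Tr F_v\sigma$. An instrument determines probabilities $\pi_z$
and states $\sigma_z$ through
$\pi_z\sigma_z=\rho^{1/2}T_z^\dagger T_z\rho^{1/2}$, and every decomposition of
$\rho$ arises in this way. Given $z$, the law of $V$ is $p_{\sigma_z}$, and the
state of $S$ has the same nonzero eigenvalues as $\sigma_z$. Hence
\begin{equation}
H(V)-\Lambda_Q=\inf\Bigl\{\sum_z\pi_z\bigl[H(p_{\sigma_z})-H(\sigma_z)\bigr]:
\sum_z\pi_z\sigma_z=\rho,\ \sum_z\pi_zH(\sigma_z)\le Q\Bigr\}.
\label{eq:roof}
\end{equation}

\section{Random codes above Eve's Holevo information}\label{sec:protocol}

We first bound what an attack reveals about independent symbols. We then show
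that a sufficiently large random codebook obeys essentially the same bound,
for all attacks at once. Throughout this section the ensemble, $Q\ge0$ and
$\eta>0$ are fixed, and a subscript $N$ on a state denotes its $N$-th tensor
power.

\subsection{A product inequality}

\begin{lemma}[Supporting functional]\label{lem:dual}
There are $\lambda\in[0,1]$ and a Hermitian operator $Y$ such that
\begin{align}
H(p_\sigma)-(1-\lambda)H(\sigma)&\ge\Tr Y\sigma\quad\text{for every state }\sigma,
\label{eq:dual1}\\
\Tr Y\rho-\lambda Q&\ge H(V)-\Lambda_Q-\eta.\label{eq:dual2}
\end{align}
\end{lemma}

\begin{proof}
The convex hull of the points $(\sigma,H(\sigma),H(p_\sigma)-H(\sigma))$ is
compact. By \eqref{eq:roof} it is disjoint from the closed convex set
$\{\rho\}\times(-\infty,Q]\times(-\infty,H(V)-\Lambda_Q-\eta]$. Thus some
functional $(\sigma,u,w)\mapsto-\Tr Y_0\sigma+\lambda u+\mu w$ has a minimum on
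the first set that exceeds its supremum on the second. Finiteness of the
supremum forces $\lambda,\mu\ge0$. If $\mu=0$, a pure-state decomposition of
$\rho$ would give $0>\lambda Q$, so we may take $\mu=1$. Adding that supremum
times the identity to $Y_0$ gives \eqref{eq:dual1} and \eqref{eq:dual2}.

If $\lambda>1$, replace it by $1$. Then \eqref{eq:dual2} remains true.
Inequality \eqref{eq:dual1} is unchanged on pure states, and extends to all
states because $H(p_\sigma)$ is concave.
\end{proof}

For $0<s\le1/2$ define exponents $1\le\beta\le\alpha\le2$ by
\begin{equation}
1/\alpha=1-s,\qquad 1/\beta=1-s+s\lambda.
\label{eq:exponents}
\end{equation}
The next proof adapts King's argument for entanglement-breaking maps
\cite{King}. The operator $Y$ accounts for the average state, much like an
affine tradeoff function in entropy accumulation \cite{DFR}. The second
exponent $\beta$ accounts for the storage.

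\begin{lemma}[Product inequality]\label{lem:product}
For every sufficiently small $s>0$ there is a state $\Omega$ on $E$ such that,
for all $N$ and all $L\ge0$ on $E^N$,
\begin{equation}
\Bigl(\sum_{v^N}\bigl[P^N(v^N)\Tr L\omega_{v^N}\bigr]^\alpha\Bigr)^{1/\alpha}
\le e^{sN(\Lambda_Q-H(V)-\lambda Q+2\eta)}\,
\bigl\|\Omega_N^{1/2}L\,\Omega_N^{1/2}\bigr\|_\beta ,
\label{eq:product}
\end{equation}
where $\omega_{v^N}=\omega_{v_1}\otimes\cdots\otimes\omega_{v_N}$.
\end{lemma}

\begin{proof}
Put $\widetilde F_v:=e^{sY/2}F_ve^{sY/2}$ and
$\calF(\sigma):=(\Tr\widetilde F_v\sigma)_v$. Let $\gamma_s$ be the maximum of
$\|\calF(\sigma)\|_\alpha/\|\sigma\|_\beta$ over states. If $\sigma'$ is the
normalization of $e^{sY/2}\sigma e^{sY/2}$, then in terms of R\'enyi entropies
\[
\frac1s\log\frac{\|\calF(\sigma)\|_\alpha}{\|\sigma\|_\beta}
=\frac1s\log\Tr e^{sY}\sigma-H_\alpha(p_{\sigma'})+(1-\lambda)H_\beta(\sigma).
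\]
As $s\downarrow0$ this converges to
$\Tr Y\sigma-H(p_\sigma)+(1-\lambda)H(\sigma)\le0$. The convergence is uniform
in $\sigma$, by Dini's theorem for the R\'enyi entropies and uniform
continuity. Hence $\limsup_{s\downarrow0}s^{-1}\log\gamma_s\le0$.

Next, for operators $D_v\ge0$ and $1\le q\le\infty$,
\begin{equation}
\Bigl\|\sum_v\widetilde F_v\otimes D_v\Bigr\|_q
\le\Bigl\|\sum_v\|D_v\|_q\,\widetilde F_v\Bigr\|_q.
\label{eq:king}
\end{equation}
To see this, absorb $\|D_v\|_q$ into $\widetilde F_v$, so that $\Tr D_v^q=1$.
Let $C$ be the block row with entries $\widetilde F_v^{1/2}$. The operator on
the left is $(C\otimes I)(\bigoplus_vD_v)(C\otimes I)^\dagger$. By the
Lieb--Thirring inequality, the trace of its $q$-th power is at most
\[
\Tr\Bigl[\bigl((C^\dagger C)^q\otimes I\bigr)\bigoplus_vD_v^q\Bigr]
=\Tr(C^\dagger C)^q=\Tr\Bigl(\sum_v\widetilde F_v\Bigr)^q.
\]
The case $q=\infty$ follows by taking a limit.

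Let $\alpha',\beta'$ be the conjugate exponents. By H\"older duality,
$\|\calF^*g\|_{\beta'}\le\gamma_s\|g\|_{\alpha'}$ for $g\ge0$, where
$\calF^*g=\sum_vg(v)\widetilde F_v$. Apply \eqref{eq:king} with $q=\beta'$ and
$D_v=(\calF^*)^{\otimes(N-1)}g(v,\cdot)$. Induction gives
$\|(\calF^*)^{\otimes N}g\|_{\beta'}\le\gamma_s^N\|g\|_{\alpha'}$, and duality
then gives $\|\calF^{\otimes N}(\sigma)\|_\alpha\le\gamma_s^N\|\sigma\|_\beta$
for all $\sigma\ge0$.

Finally take $\sigma=\Gamma^{\otimes N}L(\Gamma^\dagger)^{\otimes N}$ with
$\Gamma=e^{-sY/2}\rho^{1/2}$, and let
$\Omega=\Gamma^\dagger\Gamma/\Tr\rho e^{-sY}$. This yields
\eqref{eq:product} with the prefactor $(\gamma_s\Tr\rho e^{-sY})^N$. Since
$s^{-1}\log\Tr\rho e^{-sY}\to-\Tr Y\rho$, inequality \eqref{eq:dual2} bounds
the prefactor as stated for small $s$.
\end{proof}

\subsection{Sampling uniformly over attacks}
The following estimate combines Rademacher contraction \cite{LT,BLM} with the
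operator moment method of Ahlswede and Winter \cite{AW}. Its dependence on the
dimension is only logarithmic.

\begin{lemma}[Uniform sampling]\label{lem:sampling}
Let $A,A_1,\dots,A_{\sJ}$ be independent and identically distributed operators
on $\mathbb C^d$, with $0\le A\le bI$, $\bbE A\le I$ and $\sJ\ge b$. For
$\alpha\ge1$,
\[
\bbE\sup_{\sigma\ge0,\ \Tr\sigma\le1}
\Bigl[\frac1{\sJ}\sum_j(\Tr\sigma A_j)^\alpha-\bbE(\Tr\sigma A)^\alpha\Bigr]
\le2\alpha b^{\alpha-1}\bigl(1+\log(d+1)\bigr)\sqrt{b/\sJ}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_j$ be independent uniform signs. By symmetrization, the left
side is at most $2\sJ^{-1}\bbE\sup_\sigma\sum_j\varepsilon_j(\Tr\sigma A_j)^\alpha$.
The contraction principle states that
$\bbE\sup_t\sum_j\varepsilon_j\varphi(t_j)\le
\mathrm{Lip}(\varphi)\,\bbE\sup_t\sum_j\varepsilon_jt_j$ when $t$ ranges over a
bounded set. We use it for $\varphi(t)=t^\alpha$ on $[0,b]$ and obtain the bound
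$2\alpha b^{\alpha-1}\sJ^{-1}\bbE\,\Xi$, where
$\Xi:=\max\{0,\lambda_{\max}(\sum_j\varepsilon_jA_j)\}$.

Put $\theta=(\sJ b)^{-1/2}\le1/b$. Then
$\bbE e^{\theta\varepsilon_jA_j}=\bbE\cosh\theta A\le I+\theta^2\bbE A^2\le(1+\theta^2b)I$.
Applying the Golden--Thompson inequality to one summand at a time gives
$\bbE e^{\theta\Xi}\le1+d(1+\theta^2b)^{\sJ}\le(d+1)e$. Jensen's inequality
yields $\bbE\,\Xi\le\sqrt{\sJ b}\,(1+\log(d+1))$.
\end{proof}

\subsection{Privacy amplification}
For $1<\alpha\le2$ and $s=1-1/\alpha$, the sandwiched conditional entropy is
\[
H_\alpha(A|R):=\sup_\tau\frac1{1-\alpha}\log
\Tr\bigl(\tau_R^{-s/2}\rho_{AR}\,\tau_R^{-s/2}\bigr)^\alpha ,
\]
where $\tau\ge0$ has trace at most one and its support contains that of
$\rho_R$. We use two known facts. First, the smooth min-entropy satisfies
$H_{\min}^\epsilon(A|R)\ge H_\alpha(A|R)-\log(2/\epsilon^2)/(\alpha-1)$
\cite{Tomamichel,DFR}. Second, Trevisan's construction gives maps
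$\Ext:\{0,1\}^\ell\times\{0,1\}^r\to\{0,1\}^m$ with
$r=O(\log^3(\ell/\epsilon))$ and the following property \cite{DPVR}. If
$H_{\min}^\epsilon(A|R)\ge m\log2+c\log(\ell/\epsilon)$, for an absolute
constant $c$, then the output is $O(\epsilon)$-close to uniform and
independent of $R$ and the seed.

Taking $\epsilon=1/N$, we conclude the following for fixed $\alpha$ and
$\ell=O(N)$. If $H_\alpha(A|R)$ exceeds $m\log2$ by a positive multiple of $N$,
then $O(\log^3N)$ seed bits extract $m$ bits with error $O(1/N)$.

\subsection{The protocol and its secrecy}

\begin{theorem}[Achievability]\label{thm:ach}
Let $V$ label an input ensemble for a quantum wiretap channel, and let
$\kappa\ge0$ satisfy $I(V;E)-I(V;B)\le\kappa$. For every $\kappa'>\kappa$ and
every positive $R<I(V;B)-\Lambda_Q(V;E)$, there are codes of rate at least $R$
and key rate at most $\kappa'$ whose error and leakage at storage rate $Q$
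vanish. The leakage vanishes even if Eve receives the key after her attack. In
particular,
\begin{equation}
I(V;E)\le I(V;B)\quad\Longrightarrow\quad C_Q\ge I(V;B)-\Lambda_Q(V;E).
\label{eq:ach}
\end{equation}
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $R<I(V;B)-\Lambda_Q-5\eta$ and $\kappa+5\eta<\kappa'$. Fix
$s$ so small that Lemma~\ref{lem:product} applies and
$(\alpha-1)(I(V;E)+2\eta)<\eta/2$.

\smallskip\noindent\textit{The codebook.}
Choose powers of two $\sL$ and $\sK_1$ with
\[
\log\sL=N(I(V;B)-\eta)+O(1),\qquad \log\sK_1=N(\kappa+5\eta)+O(1).
\]
Draw $\sJ=\sL\sK_1$ words independently from $P^N$, indexed by $j=(m',k_1)$.
The index $K_1$ will be part of the key. For large $N$ we have
$\sJ\ge e^{N(I(V;E)+3\eta)}$. Each value of $K_1$ selects a random code of rate
below $I(V;B)$, so Bob recovers a uniform $M'$ with vanishing expected error
\cite{Holevo,SW}.

\smallskip\noindent\textit{Truncation.}
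Let $\Pi$ project onto the eigenvalues of $\rho_N$ that are at least
$e^{-N(H(\rho)+\eta)}$. Let $\omega'_{v^N}$ be the part of $\omega_{v^N}$ with
eigenvalues at most $e^{-N(H(E|V)-\eta)}$, and set it to zero if
$P^N(v^N)<e^{-N(H(V)+\eta)}$. Put $\widetilde\omega_{v^N}:=\Pi\omega'_{v^N}\Pi$.
The law of large numbers and the gentle measurement lemma give
$\bbE\|\omega_{V^N}-\widetilde\omega_{V^N}\|_1\to0$.

The operator $A=\rho_N^{-1/2}\widetilde\omega_{V^N}\rho_N^{-1/2}$ satisfies the
hypotheses of Lemma~\ref{lem:sampling} with $b=e^{N(I(V;E)+2\eta)}$. By the
choice of $s$, the bound in that lemma tends to zero. The supremum there is
nonnegative, so Markov's inequality provides codebooks with three properties:
Bob's error vanishes, $\sJ^{-1}\sum_j\|\omega_j-\widetilde\omega_j\|_1\to0$,
and the supremum is at most one. Fix such codebooks. By homogeneity, every
$L\ge0$ then satisfies
\[
\frac1{\sJ}\sum_j(\Tr L\widetilde\omega_j)^\alpha
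\le\bbE(\Tr L\widetilde\omega_{V^N})^\alpha+(\Tr L\Pi\rho_N\Pi)^\alpha .
\]
We have $\Tr L\widetilde\omega_{v^N}\le\Tr\Pi L\Pi\,\omega_{v^N}$. Whenever
$\widetilde\omega_{v^N}\ne0$, we also have
$P^N(v^N)\le e^{(\alpha-1)N(H(V)+\eta)}P^N(v^N)^\alpha$. Therefore
Lemma~\ref{lem:product} gives
\begin{equation}
\Bigl(\frac1{\sJ}\sum_j(\Tr L\widetilde\omega_j)^\alpha\Bigr)^{1/\alpha}
\le e^{sN(\Lambda_Q-\lambda Q+3\eta)}
\bigl\|\Omega_N^{1/2}\Pi L\Pi\,\Omega_N^{1/2}\bigr\|_\beta+\Tr L\Pi\rho_N\Pi .
\label{eq:code}
\end{equation}

\smallskip\noindent\textit{Eve's uncertainty.}
Consider any attack. Recording the Kraus index in $Z$ only helps Eve, so we
may assume one Kraus operator $T_z:E^N\to S$ per outcome. Define
\[
\tau_z:=\tfrac12T_z\Pi(\Omega_N+\rho_N)\Pi T_z^\dagger,\qquad
t_z:=\Tr\tau_z,\qquad L_z:=T_z^\dagger\tau_z^{-s}T_z .
\]
Then $\sum_zt_z\le1$, and every $T_z\widetilde\omega_jT_z^\dagger$ is supported
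within $\tau_z$. The rank $r_z$ of $\tau_z$ is at most $e^{NQ}$ and at most
$\Tr\Pi$. By \eqref{eq:Lambda_lower} it is thus also at most
$e^{N(\Lambda_Q+\eta)}$. Using $(1-s)\beta\le1$, concavity and
\eqref{eq:exponents}, we find
\begin{align*}
\bigl\|\Omega_N^{1/2}\Pi L_z\Pi\,\Omega_N^{1/2}\bigr\|_\beta
&=\bigl\|\tau_z^{-s/2}T_z\Pi\Omega_N\Pi T_z^\dagger\tau_z^{-s/2}\bigr\|_\beta
\le2\|\tau_z^{1-s}\|_\beta\le2r_z^{s\lambda}t_z^{1-s},\\
\Tr L_z\Pi\rho_N\Pi&\le2\Tr\tau_z^{1-s}\le2r_z^{s}t_z^{1-s}.
\end{align*}
For $L=L_z$, the right side of \eqref{eq:code} is consequently at most
$4t_z^{1-s}e^{sN(\Lambda_Q+3\eta)}$. Raise this to the power $\alpha$, sum over
$z$, and use $\Tr D^\alpha\le(\Tr D)^\alpha$ for $D\ge0$:
\begin{equation}
\frac1{\sJ}\sum_{j,z}\Tr\bigl(\tau_z^{-s/2}T_z\widetilde\omega_jT_z^\dagger\tau_z^{-s/2}\bigr)^\alpha
\le16\,e^{(\alpha-1)N(\Lambda_Q+3\eta)}.
\label{eq:renyi}
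\end{equation}

Let $(M',K_1)$ be uniform. Replacing each $\omega_j$ by $\widetilde\omega_j$
and renormalizing changes the state of $M'K_1ZS$ by $o(1)$ in trace norm,
uniformly over attacks. For the modified state, \eqref{eq:renyi} with the
comparison operator $\sK_1^{-1}I_{K_1}\otimes\bigoplus_z\tau_z$ gives
\[
H_\alpha(M'|K_1ZS)\ge\log\sL-N(\Lambda_Q+3\eta)-O(1)\ge N(R+\eta)-O(1).
\]

\smallskip\noindent\textit{Encoding the message.}
Let $K_2$ be an extractor seed of $O(\log^3N)$ bits, and set $K=(K_1,K_2)$. For
output length $\lceil NR/\log2\rceil$, the string $\Ext(M',K_2)$ is
asymptotically uniform and independent of $KZS$, uniformly over attacks.

As in \cite{Winter}, Alice inverts the extractor. To send $M$, she draws $M'$
uniformly from the solutions of $\Ext(M',K_2)=M$, choosing arbitrarily if
there are none, and transmits the word $(M',K_1)$. Bob decodes $M'$ and applies
$\Ext$. The extractor output is nearly uniform jointly with the seed, so the
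law of $(M,M',K)$ is within $o(1)$ of the one just analyzed. Error and leakage
therefore vanish. Finally, \eqref{eq:ach} follows by letting $\kappa'$ tend to
zero sufficiently slowly with $N$.
\end{proof}

\begin{remark}[Removing the key]
If $I(V;B)>I(V;E)$, then $\sK_1=1$ suffices for small $\eta$. The seed can be
sent by an ordinary private code \cite{Devetak} in $o(N)$ uses. In this case
\eqref{eq:ach} is achieved with no initial key.
\end{remark}

\section{Capacity formulas}\label{sec:formulas}

\subsection{Arbitrary channels without quantum storage}

\begin{theorem}[Locking capacity]\label{thm:general}
Formula \eqref{eq:main} holds for every finite-dimensional quantum wiretap
channel.
\end{theorem}

\begin{proof}
Fix a positive $R$ below the right side of \eqref{eq:main}. For each
$\kappa>0$ there is a feasible $n$-use ensemble with value above $nR$.
Theorem~\ref{thm:ach} for the $n$-fold channel gives codes of rate $R$ and key
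rate at most $2\kappa$ per physical use. Leftover uses receive a fixed input.
Letting $\kappa$ tend to zero slowly gives $C_0\ge R$.

Conversely, take codes as in Definition~\ref{def:capacity}. Put $n=N$ and
$V=M$, with the input states averaged over the key. By \eqref{eq:fano},
\[
I(M;B^N)\ge\log\sM-o(N)\ge I(M;E^N)-o(N),\qquad \Iacc(M;E^N)=o(N).
\]
For each $\kappa>0$ this ensemble is eventually feasible, and its value is at
least $\log\sM-o(N)$.
\end{proof}

\subsection{Degraded cq channels}
We recall the standard single-use reduction for degraded channels; see, for
example, \cite{WinterPS}.

\begin{lemma}\label{lem:degraded}
Let the cq channel $W^O$ be a degraded version of $W^B$, and put
$D(P):=I(X;B)-I(X;O)$ for $X\sim P$. Then $D$ is concave, and every code satisfies
$I(M;B^N)-I(M;O^N)\le ND(\bar P)$, where $\bar P=N^{-1}\sum_iP_{X_i}$.
\end{lemma}

\begin{proof}
Dilate the degrading map to an isometry $B\to OO'$. Then
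$D(P)=H(O'|O)-H(O'|OX)$, a concave function minus a linear one. The outputs
depend on $M$ only through $X^N$, so strong subadditivity gives
\[
I(M;O'^N|O^N)\le I(X^N;O'^N|O^N)\le\sum_iD(P_{X_i})\le ND(\bar P).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:degraded}
For every degraded cq wiretap channel,
\[
C_0=\max_P\bigl[I(X;B)-\Iacc(X;E)\bigr].
\]
\end{theorem}

\begin{proof}
Degradation gives $I(X;E)\le I(X;B)$ for every $P$, so \eqref{eq:ach} proves
achievability. Given a code, let Eve apply at each position a measurement that
attains the accessible information for $\bar P$. Its outcome $O$ is a degraded
version of $B$. Lemma~\ref{lem:degraded} and \eqref{eq:fano} give the converse.
\end{proof}

If $\calN_B$ is complementary to a cq channel $\calN_E$, basis inputs reach Bob
without error. Then \eqref{eq:ach} achieves $\max_P[H(X)-\Iacc(X;E)]$, which is
the upper bound of \cite[Proposition~3]{Winter}. Winter's formula for this
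class thus holds independently of his additivity conjecture.

\subsection{Covariant channels at every storage rate}

\begin{theorem}[Storage--secrecy tradeoff]\label{thm:storage}
For a degraded group-orbit channel with pure states to Eve, and every $Q\ge0$,
\[
C_Q=I(X;B)-\Lambda_Q(X;E),\qquad X\text{ uniform on }G.
\]
\end{theorem}

\begin{proof}
Achievability is \eqref{eq:ach}. For the converse, fix $\eta>0$. Since Eve's
states are pure, there is an instrument $\mathcal I$ with
$I(X;ZS)\ge\Lambda_Q-\eta$ and $H(S|Z)\le Q$. If $Q=0$, we take $S$ trivial. If
$Q>0$, we may require $H(S|Z)<Q$, by mixing a nearly optimal instrument with a
rank-one measurement of small weight.

At each position Eve draws a uniform $g\in G$, applies $U_{E,g}^\dagger$ and
then $\mathcal I$, and records $g$. This defines the channel
\[
W^O_x=\frac1{|G|}\sum_g\proj g\otimes\mathcal I\bigl(W^E_{g^{-1}x}\bigr).
\]
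Its marginal on $ZS$ is a state $\sum_z\pi_z\proj z\otimes\varsigma_z$ that does
not depend on $x$. Thus $Z^NS^N$ is in the same product state for every
codeword. Given $z^N$, Eve projects $S^N$ onto the eigenvalues of
$\bigotimes_i\varsigma_{z_i}$ that are at least $e^{-NQ}$. This subspace has
dimension at most $e^{NQ}$, and she stores a fixed state if the projection
fails. By the law of large numbers, the failure probability vanishes,
independently of the codeword. She can therefore reconstruct $O^N$ with
vanishing error from an admissible attack, and secrecy forces $I(M;O^N)=o(N)$.

The channel $W^O$ is a degraded version of $W^B$. It is also covariant, since
translating $x$ permutes the label $g$. Hence the function $D$ of
Lemma~\ref{lem:degraded} is concave and translation invariant, and it is
largest at the uniform input. There $I(X;O)=I(X;ZS)$. The lemma and
\eqref{eq:fano} give $C_Q\le I(X;B)-\Lambda_Q+\eta$.
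\end{proof}

\section{A converse for a stronger eavesdropper}\label{sec:zero}

\subsection{Stable Holevo information is accessible}
For $t\ge0$ let $\phi_d(t)$ be the largest entropy of a state $\sigma$ on
$\mathbb C^d$ with $\bra0\sigma\ket0\ge1-t$. This function is concave and
nondecreasing, and $\phi_d(t)\to0$ as $t\downarrow0$.

We use the universal recovery theorem of Junge, Renner, Sutter, Wilde and
Winter \cite{JRSWW}. For a state $\rho_{VE}$, define
\begin{equation}
\mathcal R(\xi):=\int_{\mathbb R}\beta_0(t)\,
\rho_{VE}^{\frac{1+it}2}\rho_E^{-\frac{1+it}2}\,\xi\,
\rho_E^{-\frac{1-it}2}\rho_{VE}^{\frac{1-it}2}\,dt,\qquad
\beta_0(t)=\frac{\pi/2}{1+\cosh\pi t}.
\label{eq:recovery}
\end{equation}
This is a channel from the support of $\rho_E$ to $VE$, and every extension
$\rho_{AVE}$ satisfies
\begin{equation}
\bigl\|\sqrt{\rho_{AVE}}\sqrt{\mathcal R(\rho_{AE})}\bigr\|_1^2\ge e^{-I(V;A|E)}.
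\label{eq:fidelity}
\end{equation}

\begin{theorem}\label{thm:accessible}
Let $V,X_1,\dots,X_N$ be classical variables with any joint distribution. Given
them, let $E=E_1\cdots E_N$ be in a pure product state
$\bigotimes_i\psi^{(i)}_{X_i}$, with $\dim E_i\le d$. Then
\begin{equation}
I(V;E)-\Iacc(V;E)\le\sum_{i=1}^N\phi_d\bigl(I(V;X_i|E)\bigr).
\label{eq:accessible}
\end{equation}
\end{theorem}

\begin{proof}
Write $\rho_{VE}=\sum_v\proj v\otimes\rho_v$ and
$\rho_{X^NE}=\sum_{x^N}\proj{x^N}\otimes\xi_{x^N}$. Consider the state
$\zeta_{X^NVE}:=\mathcal R(\rho_{X^NE})$, in which $V$ is discarded and then
regenerated from $E$. It is classical on $X^N$ and $V$, and
$\zeta_{VE}=\rho_{VE}$.

By \eqref{eq:recovery}, its classical marginal is
\[
\zeta(x^N,v)=\Tr\rho_vD_{x^N},\qquad
D_{x^N}:=\int\beta_0(t)\,\rho_E^{-\frac{1+it}2}\xi_{x^N}\rho_E^{-\frac{1-it}2}\,dt .
\]
The positive operators $D_{x^N}$ sum to the identity on the support of
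$\rho_E$. Measuring them on the original state therefore produces an outcome
whose joint law with $V$ is $\zeta(x^N,v)$. Consequently
\begin{equation}
H(V)-\Iacc(V;E)\le H(V|X^N)_\zeta .
\label{eq:swap}
\end{equation}

For each $i$ we have $\zeta_{X_iVE}=\mathcal R(\rho_{X_iE})$, with the same map
$\mathcal R$. The projector $\sum_x\proj x_{X_i}\otimes\psi_x^{(i)}$ has
probability one in $\rho$. By \eqref{eq:fidelity} and monotonicity of the
fidelity, its probability in $\zeta$ is at least $1-I(V;X_i|E)_\rho$. Concavity
of $\phi_d$ gives $H(E_i|X_i)_\zeta\le\phi_d(I(V;X_i|E)_\rho)$. Since $X^N$ and
$V$ are classical,
\begin{align*}
H(V|X^N)_\zeta&=H(V|EX^N)_\zeta+I(V;E|X^N)_\zeta\\
&\le H(V|E)_\zeta+H(E|X^N)_\zeta
\le H(V|E)_\rho+\sum_iH(E_i|X_i)_\zeta .
\end{align*}
Combining this with \eqref{eq:swap} proves the theorem.
\end{proof}

\subsection{Vanishing capacity}
To make the right side of \eqref{eq:accessible} small, we reveal a random set
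of symbols. This is the pinning argument of classical inference
\cite{Montanari}.

\begin{theorem}\label{thm:zero}
Consider a cq wiretap channel with pure states $W_x^B$. Suppose that, for some
$\nu>0$, a quantum channel maps each $W_x^E$ to
\begin{equation}
W_x^B\otimes\bigl(\nu\proj x+(1-\nu)\proj\perp\bigr),
\label{eq:stronger}
\end{equation}
where $\perp$ is an erasure symbol. Then $C_Q=0$ for every $Q\ge0$.
\end{theorem}

\begin{proof}
It suffices to treat $Q=0$. Take codes as in Definition~\ref{def:capacity}, so
that $H(M|B^N)=N\epsilon_N$ with $\epsilon_N\to0$. Let
$\calT_u\subseteq\{1,\dots,N\}$ contain each position independently with
probability $u$, independently of all other variables. The polynomial
$g(u):=\bbE\,H(M|B^NX_{\calT_u})$ is nonnegative, with $g(0)=N\epsilon_N$ and
\[
-g'(u)=\sum_i\bbE\,I(M;X_i|B^NX_{\calT_u\setminus\{i\}})
\ge\sum_i\bbE\,I(M;X_i|B^NX_{\calT_u}).
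\]
The inequality holds because a term on the right is zero when $i\in\calT_u$
and is unchanged otherwise. For some $u\in[0,\nu]$, the last sum is therefore
at most $N\epsilon_N/\nu$.

By \eqref{eq:stronger}, Eve can produce $(\calT_u,B^N,X_{\calT_u})$, erasing
further symbols if necessary. For a fixed set $\calT$ and a fixed input, the
system $B^NX_\calT$ is in a pure product state with local dimension at most
$d=|\mathcal X|\dim B$. Eve applies the best measurement for the set she
obtained. Theorem~\ref{thm:accessible} and concavity show that her total
outcome $Z$ satisfies
\[
H(M|Z)\le N\epsilon_N+N\phi_d(\epsilon_N/\nu)=o(N).
\]
Since $I(M;Z)=o(N)$ by \eqref{eq:fano}, we conclude that $\log\sM=o(N)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Phase-shift keying}
Let $G=\mathbb Z_d$ with $d\ge2$. On input $x$, Bob and Eve receive the coherent
states $\ket{a_Be^{2\pi ix/d}}$ and $\ket{a_Ee^{2\pi ix/d}}$, with
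$a_B,a_E>0$. Each family spans a space of dimension $d$, so the preceding
theorems apply.

\begin{corollary}\label{cor:psk}
For every $Q\ge0$, phase-shift keying has capacity $I(X;B)-\Lambda_Q(X;E)$,
with $X$ uniform, if $a_B\ge a_E$. It has capacity zero if $a_B<a_E$.
\end{corollary}

\begin{proof}
If $a_B\ge a_E$, attenuation is a degrading map and Theorem~\ref{thm:storage}
applies. Otherwise a beam splitter turns Eve's state into Bob's state together
with a second signal of amplitude $(a_E^2-a_B^2)^{1/2}$. Distinct coherent
states are linearly independent. The second signal can thus be identified
unambiguously, with a success probability $\nu>0$ that is the same for all $x$
\cite{Chefles}. This gives \eqref{eq:stronger}.
\end{proof}

\subsection{The closed form for BPSK}
For $d=2$ the overlaps are $c_R=e^{-2a_R^2}$, and $I(X;R)=f(1-c_R^2)$ for
$R\in\{B,E\}$.

\begin{lemma}\label{lem:binary}
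For two equiprobable pure states of overlap $c\in(0,1)$,
\[
\Lambda_Q=\log2+Q-f\bigl(f^{-1}(Q)+c^2\bigr),\qquad0\le Q\le f(1-c^2),
\]
and $\Lambda_Q=f(1-c^2)$ for larger $Q$.
\end{lemma}

\begin{proof}
Write the states as $\sqrt{(1+c)/2}\,\ket0\pm\sqrt{(1-c)/2}\,\ket1$. Then $\rho$
has Bloch vector $(0,0,c)$, and $F_\pm=\proj\pm$. A state $\sigma$ with Bloch
vector $\mathbf r$ has $H(p_\sigma)=f(1-r_1^2)$ and
$H(\sigma)=f(1-|\mathbf r|^2)$. Therefore
\[
H(p_\sigma)\ge\Phi(H(\sigma),r_3),\qquad\Phi(u,w):=f\bigl(f^{-1}(u)+w^2\bigr),
\]
with equality if $r_2=0$. Appendix~\ref{app:convex} shows that $\Phi$ is
jointly convex and that $\Phi(u,w)-u$ is nonincreasing in $u$.

Every decomposition in \eqref{eq:roof} has average entropy at most
$u_*:=\min\{Q,f(1-c^2)\}$. By Jensen's inequality its value is at least
$\Phi(u_*,c)-u_*$. Equality holds for the equal mixture of the two states with
Bloch vectors $(\pm r_1,0,c)$ and entropy $u_*$.
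\end{proof}

At $Q=0$ the lemma recovers the known value $\Iacc=\log2-f(c^2)$
\cite{Levitin}. Together with Corollary~\ref{cor:psk}, it proves
\eqref{eq:bpsk}.

Suppose that $c_B=c_E=c$ and $y:=f^{-1}(Q)<1-c^2$. Strict concavity of $f$ gives
\[
C_Q=\bigl[f(1-c^2)-f(y)\bigr]-\bigl[f(1)-f(y+c^2)\bigr]>0 .
\]
For example, $c^2=1/2$ gives $C_0\simeq0.1398$ nats. Any increase of Eve's
amplitude reduces the capacity to zero. The difference $I(X;B)-\Iacc(X;E)$
remains positive under a small increase. Hence the unconstrained regularized
difference of \cite{Guha} is not the capacity of a general wiretap channel.

\subsection{The hybrid binary channel}
In the channel of \cite{TBR,HS}, Bob sees a binary symmetric channel with
crossover probability $q$. Eve receives
$\ket{\psi_x}=\sqrt{q'}\ket0+(-1)^x\sqrt{1-q'}\ket1$, where $q,q'\in(0,1/2)$.
Her Helstrom measurement has error probability
$q_E:=\frac12-\sqrt{q'(1-q')}$.

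\begin{corollary}\label{cor:hybrid}
If $h(q)+h(q')\le\log2$, then $C_0=h(q_E)-h(q)$. On the line $q=q'=p$, this
includes all $p\le0.11$.
\end{corollary}

\begin{proof}
For uniform $X$, the hypothesis says that $I(X;E)=h(q')\le\log2-h(q)=I(X;B)$.
Lemma~\ref{lem:binary} gives $\Iacc(X;E)=\log2-h(q_E)$, so \eqref{eq:ach}
achieves the stated rate. Also $\Iacc(X;E)\le I(X;B)$, whence $q_E\ge q$. The
Helstrom outcome is thus a degraded version of Bob's output.
Lemma~\ref{lem:degraded}, symmetry and \eqref{eq:fano} give the converse.
\end{proof}

In this range, allowing arbitrary collective measurements gives the same
capacity as restricting Eve to Helstrom detection of each symbol. For
$q=q'$, the value coincides with the BB84 rate under optimal individual attacks
\cite{FGGNP}.

\subsection{Regularization is necessary}
Take $q=q'=p=621/5000$. Hayashi and Salek prove that the single-use difference
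$H(B)-H(E)$ is then convex in the input probability \cite{HS}. It is analytic
on $(0,1)$ and not affine, hence strictly convex. The quantity $I(V;E)-I(V;B)$
is its Jensen gap. By compactness, a vanishing gap forces the variance of
$P_{X|V}(1|V)$ to vanish, and with it $I(V;B)$. So \eqref{eq:main} restricted to
$n=1$ gives zero.

Their two-use witness is, up to translation, a uniform bit $V$ selecting the
input distribution $(0.364,0.217,0.217,0.202)$ or its reverse. Its private
rate is positive and below $1.1\times10^{-6}$ per use \cite{HS}, so it
satisfies the hypothesis of \eqref{eq:ach}.

For any measurement, the posterior bias $b$ of $V$ obeys $|b|\le0.081/0.283$.
The information obtained is $\bbE\sum_{k\ge1}b^{2k}/(2k(2k-1))$, which lies
between $0.5\,\bbE b^2$ and $0.51\,\bbE b^2$. With $w=2p(1-p)$, Bob has
\[
\bbE b^2=\frac{8(0.081)^2(1-2w)}{1+0.132(1-2w)}>0.0275 .
\]
For Eve, write $\ket{\psi_0\psi_0}=\ket e+\ket o$ according to the parity of the
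basis strings. Her two states are
$\rho\pm0.162(\ket e\!\bra o+\ket o\!\bra e)$, where $\langle o|o\rangle=w$ and
$\rho\ket o=0.566\,w\ket o$. The quantum Fisher information \cite{BC} bounds
every measurement by
\[
\bbE b^2\le4(0.162)^2w\,\bra e(\rho+0.566\,w)^{-1}\ket e
=4(0.162)^2w\Bigl(1-\frac{0.132\,w}{0.566}\Bigr)<0.0217 .
\]
Thus $C_0>\frac12(0.5\cdot0.0275-0.51\cdot0.0217)>1.3\times10^{-3}$. This is
more than a thousand times the private rate of the same preprocessing.

\section{Conclusion}
Without quantum storage at Eve, the Holevo informations decide which ensembles
can be used, and her accessible information decides the rate. This gives a
regularized formula for all wiretap channels and a single-use formula for
degraded cq channels. Covariance extends the latter to every storage rate when
Eve's states are pure. Together with the converse for a stronger eavesdropper,
this settles phase-shift keying.

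Several questions remain open. For mixed states and $Q>0$ we have only an
achievable rate. The capacity of the hybrid channel outside the range of
Corollary~\ref{cor:hybrid} is not determined. The proof of
Theorem~\ref{thm:zero} uses the product structure of a cq channel, and does not
extend as it stands to entangled inputs.

\appendix
\section{Convexity in the binary case}\label{app:convex}
For $0<y<1$ put $\sqrt{1-y}=\tanh\theta$, so that $\theta$ decreases with $y$.
Differentiation gives $f'(y)=\theta/(2\tanh\theta)>0$. For $k:=(f')^{-2}$ we find
\[
k'(y)=\frac{2(\sinh2\theta-2\theta)}{\theta^3}.
\]
The right side is a power series in $\theta^2$ with positive coefficients.
Hence $k'>0$ and $k''\le0$. In particular $f''<0$, and the positive function
$m:=-f'/f''=2k/k'$ satisfies $m'=2-2kk''/(k')^2\ge2$.

The domain $\{(u,w):f^{-1}(u)+w^2\le1\}$ of $\Phi$ is convex, because $f^{-1}$
is convex. In its interior put $y=f^{-1}(u)$ and $y_1=y+w^2$. Then
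$m(y_1)-m(y)\ge2w^2$, and
\begin{gather*}
\Phi_u=\frac{f'(y_1)}{f'(y)}\le1,\qquad
\Phi_{uu}=\frac{f'(y_1)}{f'(y)^2}\Bigl(\frac1{m(y)}-\frac1{m(y_1)}\Bigr)\ge0,\\
\Phi_{ww}=2f'(y_1)\Bigl(1-\frac{2w^2}{m(y_1)}\Bigr)\ge0,\qquad
\Phi_{uw}=-\frac{2wf'(y_1)}{f'(y)\,m(y_1)} .
\end{gather*}
The Hessian determinant is
\[
\Phi_{uu}\Phi_{ww}-\Phi_{uw}^2
=\frac{2f'(y_1)^2}{f'(y)^2}\cdot\frac{m(y_1)-m(y)-2w^2}{m(y)\,m(y_1)}\ge0 .
\]
Thus $\Phi$ is jointly convex and $\Phi(u,w)-u$ is nonincreasing in $u$. Both
properties extend to the boundary by continuity.

\end{document}
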